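\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{cite}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vh}{V_{\mathrm{h}}}
\newcommand{\Vs}{V_{\mathrm{s}}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}

\title{The Price of Hard Partitions\\ Under an Entropy Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A partition that minimizes impurity under a constraint on its output entropy acts on one observation at a time. Block coding can reach the same impurity at a lower rate, which for the entropy impurity is given by the information bottleneck. The known general bounds on the difference grow with the rate. We prove bounds that depend only on the number $N$ of input symbols. For binary input and every concave impurity, the best hard partition loses less than $0.93$ bit in the Lagrangian, and no constant below $0.48$ bit is possible. For every $N$ and every separable concave impurity, including entropy and the Gini index, it loses less than $\log_2N+5$ bits. A matching construction shows that the largest gap between the deterministic information bottleneck and the information bottleneck is $\log_2N+O(1)$ bits. Without separability, the gap is unbounded already for $N=3$. The upper bounds carry over to the constrained problem, with no further loss if two partitions may be time-shared and with $\log_23$ further bits for a single partition.
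\end{abstract}

\section{Introduction}
Quantizers in receivers, splits in decision trees and clusterings of documents are all partitions of a finite set, and they are commonly judged by a concave impurity \cite{chou,burshtein,kurkoski}. An observation $Y$ with $M$ values carries information about an input $X$ with $N$ values, and the partition reduces $Y$ to an output $Z$. Nguyen and Nguyen \cite{nguyen} studied this problem under a concave constraint on the distribution of $Z$, the main example being the entropy $H(Z)$. They showed that the Lagrangian is minimized by a hard partition whose cells are separated by hyperplanes. Their setting contains the deterministic information bottleneck (DIB) \cite{strouse}, and their application is a relay that forwards $Z$ over a link of limited rate. Such a relay could also code long blocks of observations. It would then need only the rate $I(Y;Z)$, and soft quantizers would become useful. For the entropy impurity, this limit is the information bottleneck (IB) \cite{tishby,courtade,sanderovich}. The value of optimal partitions therefore depends on how much rate they give away against block coding.

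Earlier work on this question is of two kinds. The first treats distortions that depend on the difference between a sample and its reproduction. For squared error, entropy-coded scalar quantization loses $0.254$ bit at high resolution \cite{gish,koch}, and Ziv \cite{ziv} showed by dithering that it loses at most $0.754$ bit at any rate. Zamir and Feder \cite{zamir} extended this to lattices and to other difference distortions; for squared error their bound is at least half a bit per dimension. Recently, Cont and Heidari \cite{cont} gave a one-bit bound for uniform grids under a bounded-error criterion. These arguments use translation invariance, which the entropy impurity lacks. The second kind of result allows general distortions but loses the logarithm of the rate $R$ \cite{posner,harsha}. In particular, the strong functional representation lemma of Li and El Gamal \cite{li} bounds the loss by $\log_2(R+1)+4$ bits. This is unbounded even for binary input, since $R$ can be as large as $\log_2M$. Bounds on the DIB curve itself appear in \cite{asoodeh}, and bounds for a fixed number of cells in \cite{kartowsky,bhatt}. Computing the IB exactly is NP-hard \cite{bruno}.

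We bound the loss in terms of $N$ alone, and we show where this is impossible.
\begin{itemize}
\item For $N=2$ and every concave impurity, the loss is less than $0.93$ bit (Theorem~\ref{thm:binary}). It can exceed $0.48$ bit (Proposition~\ref{prop:binarylow}).
\item For every $N$ and every separable concave impurity, the loss is less than $\log_2N+5$ bits (Theorem~\ref{thm:sep}).
\item For the entropy impurity, the loss can be $\log_2N-O(1)$ bits (Theorem~\ref{thm:low}). This determines the largest gap between DIB and IB up to an absolute additive constant.
\item For one nonseparable impurity with $N=3$, the loss is unbounded (Theorem~\ref{thm:ternary}).
\end{itemize}
The upper bounds hold for every joint distribution, every $M$ and every rate. We do not determine the best constant for $N=2$, and in the special case of squared error Ziv's constant is smaller than ours.

\section{Problem Formulation}
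Let $X\in\{1,\dots,N\}$ with $N\ge2$ and $Y\in\{1,\dots,M\}$ have a given joint distribution, in which every value of $Y$ has positive probability. Write $\pi_y=p_{X|Y=y}$ for the posterior vector. A \emph{soft quantizer} is a channel from $Y$ to a finite output $Z$, so that $X-Y-Z$ is a Markov chain. It is a \emph{hard partition} if $Z$ is a function of $Y$. The number of cells is not restricted. Logarithms are natural unless bits are mentioned.

\subsection{Impurity measurement}
\begin{definition}
An \emph{impurity function} is a continuous concave function $f$ on the probability simplex in $\mathbb{R}^N$. The impurity of $Z$ is
\[
F(X,Z)=\E f(p_{X|Z}),\qquad p_{X|Z}=\E[\pi_Y\mid Z].
\]
We call $f$ \emph{separable} if $f(p)=\sum_{i=1}^Nf_i(p_i)$, where each $f_i$ is continuous and concave on $[0,1]$.
\end{definition}

Entropy, the Gini index and the Tsallis entropies of positive order are separable. In \cite{nguyen}, $f$ is also required to be strictly concave and to vanish at the vertices. Each of our examples can be given these properties by adding an affine function and a small multiple of the Gini index. This changes the gap defined below by an arbitrarily small amount.

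\subsection{Partitioned output constraint}
We compare two measures of the output rate.
\begin{itemize}
\item The entropy $H(Z)$ is the rate needed when observations are partitioned one at a time and the cell indices are compressed losslessly \cite{ecvq,nguyen}.
\item The mutual information $I(Y;Z)$ is the rate of rate--distortion theory, where long blocks of independent observations are quantized jointly. The distortion is the Bregman divergence of $-f$ \cite{banerjee}.
\end{itemize}
The two measures agree on hard partitions.

\subsection{The price of a hard partition}
For $\beta>0$ define
\begin{align}
\Vh&=\min_{\text{hard}}\,[\beta F(X,Z)+H(Z)],\label{eq:hard}\\
\Vs&=\inf_{\text{soft}}\,[\beta F(X,Z)+I(Y;Z)].\label{eq:soft}
\end{align}
Problem \eqref{eq:hard} is that of \cite{nguyen} with the entropy constraint and $M$ available cells. Our subject is the gap
\[
\Gamma=\Vh-\Vs\ge0 .
\]

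\textbf{Relation to the information bottleneck:} if $f$ is the entropy, then $F(X,Z)=H(X)-I(X;Z)$. Thus \eqref{eq:hard} and \eqref{eq:soft} are the DIB and IB problems up to the same additive constant, and $\Gamma$ is the difference of their optimal values.

\section{Solution approach}
\subsection{Linearizing the impurity}
We start with standard variational descriptions of the two values. Call $\ell$ a \emph{loss} if $\ell(y)=\beta a(\pi_y)$ for some affine function $a\ge f$.

\begin{proposition}\label{prop:lin}
(i) Let $\ell_j$ be losses, let $\omega_j\ge0$ be weights with a finite sum, and assign to each $y$ an index $j(y)$ of positive weight. Then
\[
\Vh\le\E\big[\ell_{j(Y)}(Y)-\log\omega_{j(Y)}\big]+\log\textstyle\sum_j\omega_j .
\]
(ii) For every soft quantizer and every $\varepsilon>0$ there are losses $\ell_z$ with $\E\ell_Z(Y)\le\beta F(X,Z)+\varepsilon$.

(iii) For finitely many losses $\ell_z$ and a positive probability vector $q$, put
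\begin{equation}\label{eq:J}
J(y)=-\log\textstyle\sum_zq_ze^{-\ell_z(y)} .
\end{equation}
Then $\Vs$ is the infimum of $\E J(Y)$ over all such choices.
\end{proposition}

\begin{proof}
Affine functions commute with conditional expectation. Hence $\beta F(X,Z)\le\E\ell_Z(Y)$ for any quantizer and any losses. Together with Gibbs' inequality for $H(j(Y))$, this gives (i). Part (ii) holds because $f$ is the infimum of its affine majorants.

For (iii), every soft quantizer satisfies
\[
\E\big[D_{\mathrm{KL}}(p_{Z|Y}\|q)+\ell_Z(Y)\big]\ge\E J(Y),
\]
with equality when $p_{Z|Y}(z|y)\propto q_ze^{-\ell_z(y)}$. The left side is at least $I(Y;Z)+\beta F(X,Z)$. It is within $\varepsilon$ of this value when $q=p_Z$ and the losses are those of (ii).
\end{proof}

\subsection{Binary input}
\begin{theorem}\label{thm:binary}
Let $N=2$. For every impurity function, every joint distribution and every $\beta>0$,
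\[
\Gamma\le\gamma_2:=0.4+\log1.275 ,
\]
which is less than $0.93$ bit.
\end{theorem}

As in \cite{ziv}, we use a randomly shifted grid. The new step is the choice of coordinate. We stretch the output alphabet of a soft quantizer so that the conditional output densities of all observations obey the same two-sided bound, namely \eqref{eq:band} below. Two lemmas show that one weighted grid serves every density with this property. Fix
\[
s=0.8,\qquad\zeta_0=0.98 .
\]

\begin{lemma}\label{lem:profile}
Let $u$ be measurable on $[0,\infty)$, let $G(r)=1-\int_0^ru$, and suppose that $0\le G\le u\le2-G$ almost everywhere. If $G(L)>0$, there is $\zeta\in[0,1)$ with $e^LG(L)=1-\zeta^2$. The number $\rho=\log(1+\zeta)$ satisfies $\rho\le L$, and
\begin{equation}\label{eq:profile}
\int_0^L\log u\ge-\frac{L^2}{2}+\rho^2+(L-\rho)\log(1-\zeta^2).
\end{equation}
Moreover, for all $L\le s$ and $0\le\zeta\le\zeta_0$,
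\begin{equation}\label{eq:num}
\rho^2+(L-\rho)\log(1-\zeta^2)\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
The hypothesis makes both $e^rG(r)$ and $e^{-r}(2-G(r))$ nonincreasing. Hence
\[
1\ge e^LG(L)\ge e^L(2-e^L)=1-(e^L-1)^2 .
\]
So $\zeta$ exists and $\rho\le L$.

The function
\[
m(w)=\frac{\operatorname{artanh}w}{w}-\frac12\log(1-w^2),\qquad m(0)=1,
\]
increases on $[0,1)$. Put $\chi(x)=(m(\zeta)+\log x)/x$. Since $\chi$ first increases and then decreases, its minimum on $[1-w,1+w]$ is attained at an endpoint. Direct calculation gives
\[
\chi(1+w)-\chi(1-w)=\frac{2w\,(m(w)-m(\zeta))}{1-w^2}.
\]
The minimizing endpoint is therefore $1+w$ for $w<\zeta$ and $1-w$ for $w>\zeta$.

Substitute $w=1-G(r)$, so that $dw=u\,dr$ and $1-w\le u\le1+w$. Then
\[
\int_0^L(m(\zeta)+\log u)\,dr\ge\int_0^{1-G(L)}\min_\pm\chi(1\pm w)\,dw .
\]
Let $u^*(r)=e^r$ on $[0,\rho)$ and $u^*(r)=(1-\zeta^2)e^{-r}$ on $[\rho,L]$. This function has the same value of $G(L)$ as $u$, and it always takes the minimizing endpoint. Thus it gives equality, and $\int_0^L\log u\ge\int_0^L\log u^*$. The last integral is the right side of \eqref{eq:profile}.

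For \eqref{eq:num} it suffices to show $\rho+\eta\ge0.8$ on $(0,\zeta_0]$, where
\[
\eta=\Big(\frac{\log(1+\zeta)}{\zeta}\Big)^2\cdot\frac{\zeta^2}{-\log(1-\zeta^2)} .
\]
Here $\rho$ increases with $\zeta$, while both factors of $\eta$ decrease. The following values are rounded down.
\begin{center}
\begin{tabular}{ccc}
range of $\zeta$ & $\rho$ at left end & $\eta$ at right end\\ \hline
$(0,0.2]$ & 0 & 0.814\\
$[0.2,0.4]$ & 0.182 & 0.649\\
$[0.4,0.6]$ & 0.336 & 0.494\\
$[0.6,0.8]$ & 0.470 & 0.338\\
$[0.8,0.9]$ & 0.587 & 0.248\\
$[0.9,0.96]$ & 0.641 & 0.177\\
$[0.96,0.98]$ & 0.672 & 0.144
\end{tabular}
\end{center}
In every row the two values add up to more than $0.8$.
\end{proof}

Let $\theta$ be uniform on $[0,s)$. For $j\in\mathbb{Z}$ define
\begin{equation}\label{eq:grid}
t_j=\theta+\frac{js}{2},\qquad
w_j=\frac{s}{1.02}\times\begin{cases}1,&j\text{ even},\\0.02,&j\text{ odd}.\end{cases}
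\end{equation}
The light points are needed only for densities so concentrated that the heavy points may miss them.

\begin{lemma}\label{lem:grid}
Let $\varphi$ be a probability density on $\mathbb{R}$ whose distribution function $\Phi$ satisfies, almost everywhere,
\begin{equation}\label{eq:band}
2\min\{\Phi,1-\Phi\}\le\varphi\le2\max\{\Phi,1-\Phi\}.
\end{equation}
Then $\E_\theta\log\max_jw_j\varphi(t_j)\ge-\gamma_2$.
\end{lemma}

\begin{proof}
Let $t^*$ be the median and put $u_\pm(r)=\varphi(t^*\pm r/2)$. Then $G_\pm(r)=1-\int_0^ru_\pm$ is twice the mass beyond $t^*\pm r/2$. By \eqref{eq:band}, Lemma~\ref{lem:profile} applies to both $u_+$ and $u_-$.

The heavy point nearest to $t^*$ is $t^*\pm r/2$, with a fair sign and with $r$ uniform on $[0,s]$. There is then a light point at $t^*\mp(s-r)/2$. Since $\gamma_2=s/2-\log(s/1.02)$, it is enough by symmetry to show that
\[
W:=\int_0^s\log\max\{u_+(r),\,0.02\,u_-(s-r)\}\,dr\ge-\frac{s^2}{2}.
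\]
If $e^sG_+(s)\ge1-\zeta_0^2$, this follows from \eqref{eq:profile} and \eqref{eq:num} applied to $u_+$ with $L=s$.

Otherwise put $\rho_0=\log1.98$ and $c=\log(1-\zeta_0^2)=\rho_0+\log0.02$. By continuity there is $r_0<s$ with $e^{r_0}G_+(r_0)=1-\zeta_0^2$, and $r_0\ge\rho_0$ by Lemma~\ref{lem:profile}. Let $L=s-r_0<0.12$. Then $G_-(L)\ge2-e^L>0$, and the parameter $\zeta$ of $u_-$ at $L$ is at most $e^L-1<\zeta_0$. Hence $\int_0^L\log u_-\ge-L^2/2$. Using the heavy point for $r\le r_0$ and the light point for $r>r_0$, we get
\begin{align*}
W&\ge-\frac{r_0^2}{2}+\rho_0^2+(r_0-\rho_0)c-\frac{L^2}{2}+L(c-\rho_0)\\
&=-\frac{s^2}{2}+L(r_0-\rho_0)+\big[\rho_0^2+(s-\rho_0)c\big].
\end{align*}
The middle term is nonnegative, and so is the bracket by \eqref{eq:num}.
\end{proof}

For $N=2$ every loss has the form $\ell_z(y)=\alpha_z-b_z\pi_y(1)$. Algorithm~\ref{alg} turns any choice in Proposition~\ref{prop:lin}(iii) into a hard partition.

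\begin{algorithm}
\caption{Rounding a soft quantizer for binary input}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input}: losses $\ell_z$ sorted by $b_z$, probabilities $q_z>0$, and $J$ from \eqref{eq:J}.
\State \textbf{Output}: a hard partition $y\mapsto j(y)$.
\State \textbf{Step 1}: Cut $(0,1)$ into consecutive intervals of lengths $q_z$, and let $z(\xi)$ label the interval containing $\xi$. Put
\[
k_y(\xi)=e^{J(y)-\ell_{z(\xi)}(y)},\quad K_y(\xi)=\int_0^\xi k_y .
\]
\State \textbf{Step 2}: Define $T(\xi)=\int_0^\xi\lambda$, where
\[
\lambda(\xi)=\max_y\frac{k_y(\xi)}{2\max\{K_y(\xi),1-K_y(\xi)\}} .
\]
\State \textbf{Step 3}: Draw the grid \eqref{eq:grid}. For each $t_j\in(0,T(1))$, set $\xi_j=T^{-1}(t_j)$ and $\omega_j=w_j/\lambda(\xi_j)$.
\State \textbf{Step 4}: Let $j(y)$ be the smallest $j$ that minimizes $\ell_{z(\xi_j)}(y)-\log\omega_j$.
\end{algorithmic}
\end{algorithm}

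\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Number the observations so that $\pi_y(1)$ is nondecreasing. Each $k_y$ is a positive probability density on $(0,1)$, and $k_{y'}/k_y$ is nondecreasing when $y\le y'$. Comparing integrals to the left and to the right of any point $\xi$ gives the usual hazard rate inequalities
\[
\frac{k_y}{K_y}\le\frac{k_{y'}}{K_{y'}},\qquad
\frac{k_y}{1-K_y}\ge\frac{k_{y'}}{1-K_{y'}} .
\]
Fix $\xi$, and let $\mathcal{I}_y$ be the closed interval between $k_y/K_y$ and $k_y/(1-K_y)$. The two inequalities show that the lower end of any $\mathcal{I}_y$ is at most the upper end of any other. By definition $2\lambda(\xi)$ is the largest lower end, so it lies in every $\mathcal{I}_y$. That is, for all $y$,
\[
2\min\{K_y,1-K_y\}\le k_y/\lambda\le2\max\{K_y,1-K_y\}.
\]
The function $\lambda$ is bounded and bounded away from zero. The map $T$ carries $k_y$ to the density $\varphi_y=(k_y/\lambda)\circ T^{-1}$, extended by zero outside $(0,T(1))$. We have just shown that $\varphi_y$ satisfies \eqref{eq:band}.

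By construction,
\[
\ell_{z(\xi_j)}(y)-\log\omega_j=J(y)-\log\big(w_j\varphi_y(t_j)\big).
\]
By Lemma~\ref{lem:grid}, Step 3 almost surely produces a point, and the minimum in Step 4 has mean at most $J(y)+\gamma_2$. Also, since $w_0+w_1=s$,
\[
\E_\theta\sum_j\omega_j=\int_0^{T(1)}\frac{dt}{\lambda(T^{-1}(t))}=1 .
\]
Average Proposition~\ref{prop:lin}(i) over $\theta$ and use Jensen's inequality. This gives $\Vh\le\E J(Y)+\gamma_2$, and Proposition~\ref{prop:lin}(iii) finishes the proof.
\end{proof}

The rounding argument uses only the Monge property, namely that $\ell_z(y)-\ell_z(y')$ is nondecreasing in $z$ for $y\le y'$. The same constant therefore bounds the Lagrangian loss of entropy-coded scalar quantization for every real Monge distortion matrix. Examples are the convex functions of the difference and the scalar Bregman divergences.

\subsection{Separable impurity and arbitrary input size}
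\begin{theorem}\label{thm:sep}
For every separable impurity function, every joint distribution and every $\beta>0$,
\[
\Gamma\le\log(30N),
\]
which is less than $\log_2N+5$ bits.
\end{theorem}

Write $\imath=\log[p_{Z|Y}(Z|Y)/p_Z(Z)]$ for the information density, so that $\E\imath=I(Y;Z)$. We first show that rounding costs only the logarithm of the spread of $\imath$ \emph{given} $Z$, however large $\imath$ itself may be. The use of rejection sampling for this purpose goes back to \cite{harsha}. Sriramu and Wagner \cite{sriramu} showed, for long blocks, that the logarithmic redundancy disappears when $\imath$ is a function of the output.

\begin{proposition}\label{prop:round}
For every soft quantizer and every real function $a(z)$,
\[
\Vh\le\beta F(X,Z)+I(Y;Z)+\log(2eb),
\]
where $b=1+\E|\imath-a(Z)|$.
\end{proposition}

\begin{proof}
Let $k(y,z)=p_{Z|Y}(z|y)/p_Z(z)$ and $\kappa=\max k$. Draw independent pairs $(Z_j,U_j)$, $j\ge1$, where $Z_j\sim p_Z$ and $U_j$ is independent of it and uniform on $(0,\kappa)$. Let $j(y)$ be the first $j$ with $U_j\le k(y,Z_j)$.

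For every $y$, the index $j(y)$ has the same geometric law $(g_j)$ with mean $\kappa$, whose entropy is at most $1+\log\kappa$. The accepted label has law $p_{Z|Y}(\cdot|y)$. Given that label $z$, the accepted value $U$ is uniform on $(0,k(y,z))$. Consequently\[
\E\log U=I(Y;Z)-1,\qquad\E|\log U-a(Z)|\le b .
\]
Define probability densities on $(0,\infty)$ and weights by
\[
h(u|z)=\frac{e^{-|\log u-a(z)|/b}}{2bu},\qquad\omega_j=\kappa g_jh(U_j|Z_j).
\]
Then $\E\sum_j\omega_j\le1$, and
\[
\E[-\log\omega_{j(Y)}]\le1+\E\log U+\log(2b)+1 .
\]
The right side equals $I(Y;Z)+\log(2eb)$. Give index $j$ the loss $\ell_{Z_j}$ from Proposition~\ref{prop:lin}(ii). Average Proposition~\ref{prop:lin}(i) over the random pairs, and let $\varepsilon\to0$.
\end{proof}

It remains to show that every good soft quantizer has spread $O(N)$. For this we compare it with a product partition that depends only on $\beta f$.

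\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Bernstein polynomials preserve concavity and converge uniformly, and $\Gamma$ is continuous under uniform convergence of $f$. We may therefore assume that each $f_i$ is a polynomial. Put
\[
d_i(x,x')=\beta\big[f_i(x')+f_i'(x')(x-x')-f_i(x)\big].
\]

\emph{A product partition.} The \emph{sag} of $\beta f_i$ on an interval is the largest amount by which it exceeds its chord there. Cut $[0,1]$ from left to right into intervals of sag exactly $\log4$, except that the last may have a smaller sag. By uniform continuity there are finitely many. Let $n_i(x)$ be the number of the interval containing $x$.

The convex function $d_i(\cdot,x')$ is monotone on either side of $x'$. On an interval of sag $\log4$ it falls $\log4$ below its chord at some point. If this interval lies on one side of $x'$, the function must therefore change by at least $\log4$ across it. Counting the intervals strictly between those of $x$ and $x'$ gives
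\begin{equation}\label{eq:growth}
d_i(x,x')\ge\big(|n_i(x)-n_i(x')|-1\big)_+\log4 .
\end{equation}
Let $C$ be the hard partition with coordinates $C_i=n_i(\pi_Y(i))$. Given $C$, the value $\pi_Y(i)$ stays in one interval, where its Jensen gap for $\beta f_i$ is at most the sag. Hence
\begin{equation}\label{eq:product}
\beta F(X,C)\le\beta F(X,Y)+N\log4 .
\end{equation}

\emph{Comparison with a soft quantizer.} Fix a soft quantizer $Z$. Write $I=I(Y;Z)$ and
\begin{align*}
D&=\beta F(X,Z)-\beta F(X,Y)\\
&=\textstyle\sum_i\E\,d_i\big(\pi_Y(i),p_{X|Z}(i)\big).
\end{align*}
We must show that $\Vh\le\beta F(X,Z)+I+\log(30N)$. If $I+D\ge H(C)+N\log4$, this follows from \eqref{eq:product}. So assume
\begin{equation}\label{eq:good}
I-H(C)\le N\log4-D .
\end{equation}
Let $C'_i=n_i(p_{X|Z}(i))$, which is a function of $Z$, and let $\Delta=C-C'\in\mathbb{Z}^N$. The numbers $\frac15 2^{-(|k|-1)_+}$, $k\in\mathbb{Z}$, sum to one. Gibbs' inequality and \eqref{eq:growth} therefore give
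\begin{equation}\label{eq:delta}
H(\Delta)\le N\log5+D/2 .
\end{equation}

\emph{The spread of the information density.} Take $a(Z)=-\log p_{C'}(C')$. Since $C'$ is a function of $Z$,
\[
\imath-a(Z)=\log p_{C'|Y}(C'|Y)+\imath',
\]
where $\imath'$ is the information density of $Y$ and $Z$ conditional on $C'$. The negative part of $\imath'$ has mean at most $1/e$, because $x\log(1/x)\le1/e$. Thus
\[
\E|\imath-a(Z)|\le H(C'|Y)+I(Y;Z|C')+2/e .
\]
Since $C$ is a function of $Y$, we have $H(C'|Y)\le H(\Delta)$, and
\begin{align*}
I(Y;Z|C')&=I-I(Y;C')\le I-I(C;C')\\
&\le I-H(C)+H(\Delta).
\end{align*}
Now insert \eqref{eq:good} and \eqref{eq:delta}. The terms in $D$ cancel, leaving
\[
\E|\imath-a(Z)|\le N\log100+2/e .
\]
For $N\ge2$ we have $2e(1+N\log100+2/e)<30N$. Proposition~\ref{prop:round} completes the proof.
\end{proof}

The proof never uses that the coordinates of $\pi_y$ sum to one. It applies equally to a finitely supported source in $[0,1]^N$ with arbitrarily dependent coordinates, under a sum of scalar Bregman divergences.

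\subsection{Tightness}
We begin with binary input.

\begin{proposition}\label{prop:binarylow}
The constant in Theorem~\ref{thm:binary} cannot be smaller than $\log(151/108)$, which exceeds $0.48$ bit.
\end{proposition}

\begin{proof}
Let $Y$ be uniform on $\{1,\dots,n\}$, with $\pi_y(1)=y/(n+1)$ and $\beta=1$. Let $\delta(k)=ak^2+bk$ satisfy $\delta(1)=\log4$ and $\delta(-1)=\log(27/4)$. With $x=(n+1)p_1$, define
\[
f(p)=\min_{z\in\{0,\dots,n+1\}}\big[\delta(z-x)-ax^2\big].
\]
This is a minimum of affine functions.

On the integers $\delta(k)\ge k^2\log4$. Its three smallest values are thus $0$, $\log4$ and $\log(27/4)$, with partial sums $m\log m$ for $m=1,2,3$. For $m\ge4$, its $m$-th smallest value is at least
\[
\tfrac14(m-1)^2\log4\ge1+\log m\ge\log\frac{m^m}{(m-1)^{m-1}} .
\]
So $\sum_{y\in A}\delta(z-y)\ge|A|\log|A|$ for every cell $A$ and every $z$. It follows that $\Vh\ge\log n-a\E Y^2$.

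In \eqref{eq:J}, take $q$ uniform and keep only the three terms with $|z-y|\le1$. Then
\[
\Vs\le\log(n+2)-\log\big(1+\tfrac14+\tfrac4{27}\big)-a\E Y^2 .
\]
Let $n\to\infty$.
\end{proof}

The other two examples use the following converse. It is a rate--distortion counterpart of the lower bound on functional representations in \cite{li}.

\begin{lemma}\label{lem:conv}
Let $\ell_r$ be a family of functions of $y$ with values in $(-\infty,\infty]$. Suppose that for every nonempty set $A$ of observations there is an $r$ with
\[
\E[\ell_r(Y)\mid Y\in A]=\beta f(p_{X|Y\in A}).
\]
Suppose also that a real function $J$ and a constant $c$ satisfy
\begin{equation}\label{eq:weak}
t\,\Pr\{e^{J(Y)-\ell_r(Y)}>t\}\le c\quad\text{for all $r$ and $t>0$}.
\end{equation}
Then $\Vh\ge\E J(Y)-\log(ec)$.
\end{lemma}

\begin{proof}
By \eqref{eq:weak}, the decreasing rearrangement of $e^{J(Y)-\ell_r(Y)}$ is at most $c/x$ at each $x\in(0,1)$. For a cell $A$ of probability $v$, this gives
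\[
\E[(J-\ell_r)\mathbf{1}_A]\le\int_0^v\log\frac cx\,dx=v\log\frac{ec}{v}.
\]
Choose the appropriate $r$ for each cell and add. The result is $\E J(Y)-\beta F(X,Z)\le H(Z)+\log(ec)$.
\end{proof}

\begin{theorem}\label{thm:low}
Let $f$ be the entropy. There is an absolute constant $c^*$ such that, for every $N\ge2$, some joint distribution and some $\beta$ give
\[
\Gamma\ge\log N-c^* .
\]
\end{theorem}

\begin{proof}
By leaving one input symbol unused, we may assume $N=2n$. We will mix $n$ product sources that share one soft quantizer but send different amounts of information through it.

\emph{One coordinate.} Let $\Bin_r$ be the binomial law on $\{0,\dots,4\}$ with success probability $r$. Put
\[
\mu=\tfrac12(\Bin_{1/3}+\Bin_{2/3}),\qquad k_r=\Bin_r/\mu,
\]
and $(e_0,\dots,e_4)=(\frac35,\frac32,\frac9{20},\frac32,\frac35)$. Expanding both sides verifies that
\begin{equation}\label{eq:m}
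m(r):=\sum_xe_x\Bin_r(x)=1-\frac{(3r-1)^2(3r-2)^2}{10}.
\end{equation}
Thus $0<m\le1$ on $[0,1]$, and $m=1$ exactly at $1/3$ and $2/3$. In particular $\nu(x)=e_x\mu(x)$ is a probability distribution.

Let $A_r$ be the random variable $\log k_r(x)$ when $x$ has law $\Bin_r$. Let $B_r$ be the same function when $x$ has law $e_x\Bin_r(x)/m(r)$. At $r=2/3$, and by symmetry at $r=1/3$,
\begin{align*}
81(\E B_r-\E A_r)={}&-\tfrac25\log\tfrac2{17}+4\log\tfrac25\\
&+16\log\tfrac85-\tfrac{32}5\log\tfrac{32}{17}>0.66 .
\end{align*}
Call $r$ \emph{good} if it lies in a fixed small open neighborhood of $\{1/3,2/3\}$, and \emph{bad} otherwise. By continuity, the neighborhood and constants $c_0,c_1>0$ and $\alpha<1$ can be chosen so that
\begin{align*}
&\E B_r-\E A_r\ge c_0,\quad|A_r|,|B_r|\le c_1&&\text{for good }r,\\
&m(r)\le\alpha&&\text{for bad }r.
\end{align*}

Let $\psi(x)=\tanh(\varepsilon x)/\varepsilon$, where $0<\varepsilon\le1/2$ is fixed so that $e^{2\varepsilon c_1}\le2$ and $c_1(e^{2\varepsilon c_1}-1)\le c_0/4$. The function $\log\psi'$ is $2\varepsilon$-Lipschitz and has its maximum $0$ at $0$. Hence
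\begin{equation}\label{eq:dom}
e^{-x}\mathbf{1}\{x>0\}\le\psi'(x)\le1 .
\end{equation}
It also follows that $|\psi(x+h)-\psi(x)-h\psi'(x)|\le c_0\psi'(x)/4$ for $|h|\le c_1$. For good $r$ and all real $x$, therefore,
\begin{equation}\label{eq:drift}
\begin{split}
\E\psi(x+B_r)-\E\psi(x+A_r)&\ge\frac{c_0}2\psi'(x)\\
&\ge\frac{c_0}4\E\psi'(x+A_r).
\end{split}
\end{equation}

\emph{The source.} Let $S$ be uniform on $\{1,\dots,n\}$. Given $S=j$, the coordinates of $Y=(Y_1,\dots,Y_n)$ are independent, with law $\mu$ for $i\le j$ and law $\nu$ for $i>j$. Given $Y$, the input $X$ consists of a uniform index $i\in\{1,\dots,n\}$ and a bit that equals one with probability $Y_i/4$. Take $\beta=4n$. For $r\in[0,1]^n$ let
\[
\ell_r(y)=\beta\log n-\sum_{i=1}^n\log\big[r_i^{y_i}(1-r_i)^{4-y_i}\big].
\]
This is $\beta$ times the cross-entropy of $\pi_y$ relative to the law with a uniform index and bit probabilities $r_i$. The posterior of every cell is such a law, so the first hypothesis of Lemma~\ref{lem:conv} holds.

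Define $J$ by \eqref{eq:J}, with $q$ uniform on $\{1/3,2/3\}^n$. Then $\Vs\le\E J(Y)$, and
\[
e^{J(y)-\ell_r(y)}=\textstyle\prod_ik_{r_i}(y_i).
\]
It remains to prove \eqref{eq:weak} with $c=O(1/n)$.

\emph{The tail bound.} Fix $r$ and $t$. Take the variables $A_{r_i}$ and $B_{r_i}$ all independent, and set
\[
\Lambda_j=\sum_{i\le j}A_{r_i}+\sum_{i>j}B_{r_i}-\log t .
\]
Tilting the law of $Y$ given $S=j$ by $\prod_ik_{r_i}(Y_i)$ and using \eqref{eq:dom}, we obtain
\begin{align*}
&t\Pr\{e^{J(Y)-\ell_r(Y)}>t\mid S=j\}\\
&\quad=\E\big[e^{-\Lambda_j}\mathbf{1}\{\Lambda_j>0\}\big]\prod_{i>j}m(r_i)
\le\alpha^{g(j)}\,\E\psi'(\Lambda_j).
\end{align*}
Here $g(j)$ is the number of indices $i>j$ for which $r_i$ is bad.

Group the values $j\in\{1,\dots,n\}$ according to $g(j)$. Each group consists of consecutive integers, and $r_j$ is good for every member except possibly the smallest. The sums $\Lambda_{j-1}$ and $\Lambda_j$ differ only in their $j$-th term. For good $r_j$, conditioning on the other terms and applying \eqref{eq:drift} gives
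\[
\E\psi'(\Lambda_j)\le\frac4{c_0}\big[\E\psi(\Lambda_{j-1})-\E\psi(\Lambda_j)\big].
\]
These bounds telescope within a group, and $|\psi|\le1/\varepsilon$. The sum of $\E\psi'(\Lambda_j)$ over one group is therefore at most $1+8/(c_0\varepsilon)$. Averaging over $S$ proves \eqref{eq:weak} with
\[
c=\frac{1+8/(c_0\varepsilon)}{(1-\alpha)\,n}.
\]
The constants $c_0$, $\varepsilon$ and $\alpha$ do not depend on $n$, so Lemma~\ref{lem:conv} gives the theorem.
\end{proof}

Finally, Theorem~\ref{thm:binary} does not extend to three input symbols, and separability cannot be dropped from Theorem~\ref{thm:sep}. Like the tightness example of \cite{li}, the construction mixes many scales.

\begin{theorem}\label{thm:ternary}
Let $N=3$ and $f(p)=p_1p_2/(p_1+p_2)$, with $f(0,0,1)=0$. For every $n$ there are a joint distribution with $M=n2^n$ and a value of $\beta$ for which $\Gamma\ge\log n-5$.
\end{theorem}

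\begin{proof}
Write $p=(wx,w(1-x),1-w)$. For $r\in[0,1]$,
\[
a_r(p):=p_1(1-r)^2+p_2r^2=f(p)+w(x-r)^2 .
\]
Thus $f=\min_ra_r$ is concave, and the losses $\ell_r(y)=\beta a_r(\pi_y)$ satisfy the first hypothesis of Lemma~\ref{lem:conv}.

Let $Y=(j,x)$ be uniform, with $j\in\{1,\dots,n\}$ and $x$ in the grid $2^{-n}\{0,\dots,2^n-1\}$. Give it the posterior with parameters $x$ and $w=4^{j-n}$. Take $\beta=4^n$ and $J(y)=\beta f(\pi_y)+j\log2$. Then
\[
e^{J(y)-\ell_r(y)}=2^je^{-4^j(x-r)^2}.
\]

Let $Z$ be a uniform grid point in the half-open dyadic interval of length $2^{-j}$ that contains $x$. Then $Z$ is uniform on the grid, $I(Y;Z)=\E[j]\log2$, and $4^j(x-Z)^2\le1$. Hence $\Vs\le\E J(Y)+1$.

Now fix $r$, $t$ and $j$, and put $\sigma=2^j/t$. The event in \eqref{eq:weak} requires $\sigma>1$ and $|x-r|<2^{-j}\sqrt{\log\sigma}$. Its probability given $j$, multiplied by $t$, is at most $(1+2\sqrt{\log\sigma})/\sigma$. As $j$ varies, each interval $(2^i,2^{i+1}]$ contains at most one value of $\sigma$. So \eqref{eq:weak} holds with
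\[
c=\frac1n\sum_{i\ge0}2^{-i}\big(1+2(i+1)\big)=\frac{10}{n}.
\]
Lemma~\ref{lem:conv} gives $\Gamma\ge\log n-\log(10e^2)\ge\log n-5$.
\end{proof}

The general bound of \cite{li} implies $\Gamma\le\log\log M+O(1)$ for $M\ge2$. By Theorem~\ref{thm:ternary}, three input symbols suffice to attain it up to an additive constant.

\subsection{Application}
We return from the Lagrangian to the constrained problem.

\begin{corollary}\label{cor}
Let $\gamma=\gamma_2$ if $N=2$, and let $\gamma=\log(30N)$ if $N>2$ and $f$ is separable. Suppose a soft quantizer has impurity $F_0$ and $I(Y;Z)=R$.

(i) Time-sharing between two hard partitions achieves average impurity at most $F_0$ and average entropy at most $R+\gamma$.

(ii) A single hard partition achieves impurity at most $F_0$ and entropy at most $R+\gamma+\log3$.
\end{corollary}

\begin{proof}
(i) Minimize the average entropy over mixtures of hard partitions with average impurity at most $F_0$. This linear program is feasible, because $F(X,Y)\le F_0$. By duality its value is $\sup_{\beta\ge0}[\Vh(\beta)-\beta F_0]$. Theorems~\ref{thm:binary} and~\ref{thm:sep} bound this by $R+\gamma$. A basic optimal solution uses at most two partitions, say $Q_1$ and $Q_2$.

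(ii) The posterior of a cell lies in the relative interior of the convex hull of its members $\pi_y$. So some affine function majorizes $f$ on that hull and equals $f$ at the posterior of the cell. For $k=1,2$, let $a_k(y)$ be the value at $\pi_y$ of this function for the cell of $Q_k$ containing $y$. Let $h_k(y)$ be the negative logarithm of the probability of that cell. Over $\tau\in[0,1]^M$, consider the program
\begin{align*}
\text{minimize}\quad&\E[\tau_Yh_1(Y)+(1-\tau_Y)h_2(Y)]\\
\text{subject to}\quad&\E[\tau_Ya_1(Y)+(1-\tau_Y)a_2(Y)]\le F_0 .
\end{align*}
By (i), a constant $\tau$ is feasible with value at most $R+\gamma$. An optimal vertex has at most one fractional coordinate.

Partition the observations with $\tau_y=1$ by $Q_1$, and separately those with $\tau_y=0$ by $Q_2$. Put the fractional observation, if there is one, in a cell of its own. Since $f(\pi_y)\le a_k(y)$, the impurity is at most $F_0$. Give that cell weight one, and give every other cell the probability of the cell of $Q_1$ or $Q_2$ from which it came. These weights sum to at most $3$, so Gibbs' inequality gives the entropy bound.
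\end{proof}

\textbf{Example 1:} Consider the relay of \cite{nguyen}. It observes a binary symbol $X$ through a noisy channel and forwards a description over a link of limited rate. Suppose the IB curve allows it to retain mutual information $I_0$ at $R$ bits per symbol.

The cells produced by Step 4 of Algorithm~\ref{alg} are intervals of the posterior, because each $y$ picks the smallest of finitely many affine functions of $\pi_y(1)$. The proof of Corollary~\ref{cor}(i) can thus be run over threshold quantizers alone. Time-sharing between two of them, followed by lossless compression, retains at least $I_0$ with fewer than $R+0.93$ bits per symbol. This holds for every binary-input channel with finite output, every prior and every $R$.

\section{Conclusion}
We compared entropy-constrained hard partitions with block coding. The loss is less than one bit for binary input under every concave impurity. For separable impurities it is less than $\log_2N+5$ bits, and the entropy impurity shows that this is sharp up to the additive constant. For general impurities it is unbounded from $N=3$ on. Two questions remain open: the best constant for binary input, which lies between $0.48$ and $0.93$ bit, and which nonseparable impurities have a bounded gap.

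\end{document}
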